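# Which functions of Hermitian Toeplitz matrices have circulant preconditioners with clustered spectra?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_n$ be the Toeplitz matrix generated by a nonconstant continuous real function $f$, and let $h\not\equiv0$ be real analytic near the range of $f$. We determine exactly when some circulant preconditioner clusters the singular values of $h(A_n)$ around $1$ with a bounded number of outliers. For every zero $t$ of $h$ in the range of $f$, the function $(f-t)^\ell$ must be a real trigonometric polynomial times the exponential of a function of vanishing mean oscillation, where $\ell$ is the odd part of the multiplicity of $t$. The same criterion governs the eigenvalues when $h\circ f\ge0$, and for $h(x)=x$ it extends to all nonnegative integrable $f\ne0$. One explicit preconditioner works whenever any circulant does. We also treat indefinite systems in which each $f-t$ is a trigonometric polynomial times a positive continuous factor. The eigenvalues cluster around $\pm1$ if these factors have modulus of continuity $o(\log^{-2}(1/\delta))$ at the sign changes. With $O$ in place of $o$, every positive definite circulant can fail.

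## 1. Introduction

Jin, Zhao and Tam [15] and Bai, Jin and Yao [1] introduced optimal and superoptimal preconditioners for functions of matrices. Hon and Wathen [13] and Hon [11, 12] analysed them for functions of Toeplitz matrices, using the absolute value circulants of Pestana and Wathen [16]. The main result of [11] concerns a positive $f$ in the Wiener class and the superoptimal circulant $T_n$. It says that $|h(T_n)|^{-1}h(A_n)$ has clustered spectra around $\pm1$, provided that $h$ is analytic in a large enough disc and $\|h(T_n)^{-1}\|_2$ is uniformly bounded.

The last assumption forces $h\circ f$ to have no zeros, so that $h(A_n)$ is definite and well conditioned. It excludes the ill-conditioned systems and all indefinite ones, including the experiment with $\cos A_n$ in [11].

Zeros are not completely understood even for $h(x)=x$. Clustering is known for positive continuous $f$ [4] and for finitely many zeros of even order [17]; see also [6]. Jumps give the optimal circulant logarithmically many outliers [21]. For piecewise continuous functions with sign changes, Chan, Potts and Steidl [3] obtained $O(\log n)$ outliers around $\pm1$. Serra-Capizzano and Tyrtyshnikov [19] proved a negative result for all circulants in the multilevel case. To our knowledge, no necessary and sufficient condition has been given in the one-level case.

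We give such a condition. Let $\mathcal H$ be the class of functions $pe^\varphi$, where $p\not\equiv0$ is a real trigonometric polynomial and $\varphi$ is real with vanishing mean oscillation. For nonconstant continuous real $f$ and analytic $h\not\equiv0$, some circulant clusters the singular values of $h(A_n)$ if and only if
$$(f-t)^{\ell(t)}\in\mathcal H\quad\text{for every zero $t$ of $h$ in the range of $f$},$$
where $\ell(t)$ is the largest odd divisor of the multiplicity of $t$ (Theorem 3.3). A smoothed Strang circulant then works. For $h(x)=x$ and nonzero integrable $f\ge0$, the condition is $f\in\mathcal H$ (Theorem 3.4).

The criterion is not a property of $h\circ f$ alone. If $f=|1-e^{i\theta}|^{2/3}$, no circulant clusters the spectrum of $A_n$ or of $A_n^2$, but one does for $A_n^3$. If $f=|1-e^{i\theta}|$, none does for $A_n^2$. Yet $f^3$ in the first case and $f^2$ in the second both equal $2-2\cos\theta$.

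Section 4 treats the cluster around $\pm1$ that is relevant to MINRES, when each $f-t$ is a trigonometric polynomial times a positive continuous function. We prove it under a logarithmic continuity condition and show that this condition is sharp. In particular, the preconditioner of [11] needs no bound on its inverse when $f$ is $C^{1,\gamma}$ and has nonzero derivative near the zeros of $h\circ f$.

Our main tools are the Helson–Sarason theorem from prediction theory [10] and the Gohberg–Krupnik symbol calculus [9]. The holomorphic perturbation of weights in Section 2 is a device of Coifman, Rochberg and Weiss [7].

## 2. Preliminary results on Toeplitz matrices

Write $z=e^{i\theta}$, and identify $\mathbb C^n$ with the polynomials of degree less than $n$ in $L^2(\mathbb T)$. Let $\iota$ be this inclusion and $P_n=\iota\iota^*$. Let $P$ be the projection onto $H^2$, and $Q=I-P$. The Toeplitz matrix generated by $g\in L^1$ is $A_n(g)=\iota^*g\iota$, and $A(g)=PgP$ is the Toeplitz operator on $H^2$. We put $A_n=A_n(f)$.

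A circulant multiplies the values of a polynomial at the nodes $\theta_j=2\pi j/n$ by its eigenvalues. The circulant with eigenvalues $g(\theta_j)$ is $C_n(g)$. Whenever a circulant is inverted, its zero eigenvalues are first replaced by $1$. Their number will always be bounded.

**Definition 2.1.** Eigenvalues or singular values are *clustered* around a set if, for each $\epsilon>0$, the number at distance more than $\epsilon$ from it is bounded in $n$. We write $X_n\equiv Y_n$ if $X_n-Y_n$ has bounded rank. We write $X_n\sim Y_n$ if, for each $\epsilon>0$ and all large $n$,
$$X_n-Y_n=R_n+E_n,\qquad \operatorname{rank}R_n\le M(\epsilon),\quad \|E_n\|\le\epsilon .$$

The relation $\equiv$ survives multiplication by any sequence. The relation $\sim$ survives uniform limits, and multiplication by a sequence that is $\sim$ to a bounded one. A sequence with bounded Hilbert–Schmidt norms is $\sim0$. Hermitian $X_n$ have spectra clustered around $1$ exactly when $X_n\sim I$, and around $\pm1$ exactly when $X_n^2\sim I$.

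For a trigonometric polynomial $p$, we have $C_n(p)u=pu$ if the first and last few coefficients of $u$ vanish. Hence
$$p\iota\equiv\iota C_n(p),\qquad A_n(pg)\equiv A_n(g)C_n(p)\equiv C_n(p)A_n(g).\tag{2.1}$$
By uniform approximation, $g\iota\sim\iota C_n(g)$ and $A_n(g)\sim C_n(g)$ for continuous $g$.

Two sequences of circulants are *close* if the ratios of corresponding eigenvalues are clustered around $1$. Closeness is preserved by products, inverses, absolute values and positive square roots.

**Definition 2.2.** The class $\mathcal H$ consists of the functions $pe^\varphi$ with $p\not\equiv0$ a real trigonometric polynomial and $\varphi\in\mathrm{VMO}$ real. Here VMO is the closure of $C(\mathbb T)$ in BMO.

Absorbing a positive factor into $e^\varphi$, we may assume that $p=\pm\prod_i(2\sin\frac{\theta-\xi_i}2)^{n_i}$.

**Definition 2.3.** Fix an even real $\tau\in C_c^\infty(-\frac12,\frac12)$ with $\tau(0)=1$. If $a_k$ are the Fourier coefficients of $f$, put
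$$B_n=\sum_k\tau(k/n)\,a_k\,C_n(z^k)=C_n(\kappa_n*f).$$

This is a kernel preconditioner in the sense of [5], and it uses only entries of $A_n$. By Poisson summation, $|\kappa_n(y)|\le C_Nn(1+n|y|)^{-N}$ for $|y|\le\pi$ and every $N$. For continuous $f$ we have $\|B_n-C_n(f)\|\to0$, so $B_n\sim A_n$.

We use the following known results.

**Theorem 2.4.**

1. [14, 8] If $w$ is a Muckenhoupt $A_2$ weight, then $P$ is bounded on $L^2(w)$, with a bound depending only on the $A_2$ constant. By the John–Nirenberg inequality, $e^\psi\in A_2$ for real $\psi\in\mathrm{VMO}$, with a constant that is locally bounded in $\psi$.
2. [10, 18] Let $0\le w\in L^1$, $w\ne0$. The angle in $L^2(w)$ between $\operatorname{span}\{z^j:j<0\}$ and $\operatorname{span}\{z^j:j\ge k\}$ tends to $\pi/2$ as $k\to\infty$ if and only if $w=|q|^2e^\varphi$. Here $q$ is a polynomial with all its zeros on $\mathbb T$, and $\varphi\in\mathrm{VMO}$ is real.
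3. [18, 2] A bounded function commutes with $P$ modulo compact operators exactly when it lies in $QC=\mathrm{VMO}\cap L^\infty$. If $\psi\in\mathrm{VMO}$ is real, its conjugate function satisfies $e^{i\tilde\psi}\in QC$.
4. [9, 2] Modulo compact operators, the $A(c)$ with $c$ piecewise continuous generate a commutative $C^*$-algebra. Its characters are $A(c)\mapsto(1-\mu)c(\theta-)+\mu c(\theta+)$, with $\theta\in\mathbb T$ and $0\le\mu\le1$.

Given a finite set $Z\subset\mathbb T$, let $d(\theta)=\operatorname{dist}(\theta,Z)$. A *power weight* is a function $\rho$, smooth off $Z$, such that
$$|\rho|=\prod_{\xi\in Z}|1-ze^{-i\xi}|^{\alpha_\xi},\quad|\alpha_\xi|<\tfrac12,\qquad|\rho^{(\nu)}|\le C|\rho|d^{-\nu}\quad(\nu=1,2).$$
For an operator $X$ and a function $\lambda$, write $X^\lambda=\lambda X\lambda^{-1}$.

**Lemma 2.5.** *If $\rho$ is a power weight and $\psi\in\mathrm{VMO}$, then $P^{\rho e^\psi}-P^\rho$ is compact. The sequence $P_n^{\rho e^\psi}$ is bounded, and $P_n^{\rho e^\psi}\sim P_n^\rho$.*

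**Proof.** We have $|\rho|^{2r}\in A_2$ for some $r>1$. Hölder's inequality and Theorem 2.4(1) then show that $\psi\mapsto P^{\rho e^\psi}$ is locally bounded on complex VMO. This map is weakly holomorphic on complex lines, so it is norm continuous by Cauchy's estimate.

For continuous $\psi$, the function $e^\psi$ commutes with $P^\rho$ modulo compact operators, since commutators with trigonometric polynomials have finite rank. Density gives the first claim. The others follow from $P_n=P-z^nPz^{-n}$. ∎

Let $I_j$ be the arc of length $2\pi/n$ centred at $\theta_j$. Let $D_n(\psi)$ be the circulant with eigenvalues $e^{\psi_j}$, where $\psi_j$ is the mean of $\psi$ over $I_j$. Put
$$V_n(\psi)=e^\psi\iota D_n(-\psi).$$
The first part of the next lemma is a weighted Marcinkiewicz–Zygmund inequality.

**Lemma 2.6.** *(i) If $P:L^2(w_1)\to L^2(w_2)$ has norm $K$, then for $u\in\mathbb C^n$,*
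$$\int|u|^2w_2\le CK^2\sum_j|u(\theta_j)|^2\int_{I_j}w_1 .$$
*(ii) For $\psi\in\mathrm{VMO}$, the sequence $V_n(\psi)$ is bounded and $V_n(\psi)\sim\iota$.*

**Proof.** Put $v=z^{-\lfloor n/2\rfloor}u$ and $s=\sum_jv(\theta_j)1_{I_j}$. On the $n$ frequencies of $v$,
$$\hat v(k)=\frac{\pi k/n}{\sin(\pi k/n)}\,\hat s(k).$$
Extended by zero, this multiplier has uniformly bounded variation. Summation by parts gives $v=\sum_kc_kz^kPz^{-k}s$ with $\sum|c_k|\le C$. This proves (i).

Take $w_1=w_2=e^{2\operatorname{Re}\psi}$. By (i), Jensen's inequality and the $A_2$ condition, $\sup_n\|V_n(\psi)\|$ is locally bounded in $\psi$. Cauchy's estimate makes $V_n(\psi)$ continuous in $\psi$, uniformly in $n$. For continuous $\psi$, the relation $V_n(\psi)\sim\iota$ follows from (2.1). Density proves (ii). ∎

**Lemma 2.7.** *Let $\ell$ be odd, and let $F=re^\psi$, where $r$ is the real $\ell$-th root of a polynomial $p$ as in Definition 2.2 and $\psi\in\mathrm{VMO}$ is real. Then $C_n(\kappa_n*F)$ is close to $C_n(r)D_n(\psi)$.*

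**Proof.** Let $Z$ be the zero set of $p$. It suffices to consider a sequence of nodes with $nd(\theta_j)\to\infty$. The ratio of eigenvalues is the integral of
$$\frac{r(\theta_j-y)}{r(\theta_j)}\;e^{\psi(\theta_j-y)-\psi_j}$$
against $\kappa_n$, which has mean one. Substitute $y=x/n$.

The first factor tends to $1$ locally uniformly in $x$, and is bounded by a fixed power of $C(1+|x|)$. The second tends to $1$ in $L^1_{\rm loc}$ by the John–Nirenberg inequality. Its integral over $|x|\le R$ is at most $CR^2$ for $R\geq1$, by the $A_2$ condition. The rapid decay of $\kappa_n$ now shows that the ratio tends to $1$. ∎

## 3. Main results

Unless stated otherwise, $f$ is continuous, real and nonconstant, with range $J$. The function $h\not\equiv0$ is real analytic on an open interval containing $J$. We first prove two lemmas, one for each direction of the criterion.

**Lemma 3.1.** *Let $F=re^\psi$ be as in Lemma 2.7. Then $A_n(F)^\ell\equiv Y_nC_n(p)$, where $Y_n$ is a product of $\ell$ Toeplitz matrices with fixed integrable generating functions, and*
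$$D_n(\alpha)\,Y_n\,D_n(-\alpha-\ell\psi)\sim I\quad\text{for every real }\alpha\in\mathrm{VMO}.$$

**Proof.** Let $Z=\{\xi_i\}$. For $0\le j<\ell$, put $q_j=\prod_i(1-ze^{-i\xi_i})^{[jn_i/\ell]}$, where $[\cdot]$ is the nearest integer. Put $q_\ell=p$ and $\rho_j=r^j/q_j$. Since $\ell$ is odd, $jn_i/\ell$ is never a half-integer. So the $\rho_j$ are power weights, with $\rho_0=\rho_\ell=1$. If $Z$ is empty they are constant, and Steps 1 and 2 are trivial.

*Step 1. Modulo compact operators,*
$$P^{\rho_0}\cdots P^{\rho_\ell}=P,\qquad Q^{\rho_0}\cdots Q^{\rho_\ell}=Q.\tag{3.1}$$

Put $a=\prod_i(1-ze^{-i\xi_i})^{n_i/\ell}$ and $s=r/a$. Then $s$ is unimodular and piecewise continuous, $\bar a=s^2a$, and $s^\ell$ is a constant times a power of $z$. Each jump ratio $\omega=s(\theta+)/s(\theta-)$ therefore satisfies $\omega^\ell=1$.

For $j<\ell$, let $a_j=a^j/q_j$ and $\nu_j=\bar a_j/a_j$. Then $\rho_j=s^ja_j$, and $\nu_j$ has jump ratio $\omega^{2j}\ne-1$. Thus $A(\nu_j)$ is Fredholm. Since $P\bar a_jQ=0$, we have $A(\nu_j)P^{a_j}=P\nu_j$. Modulo compact operators,
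$$P^{\rho_j}=s^jA(\nu_j)^{-1}P\nu_js^{-j}\quad(j<\ell),\qquad P^{\rho_\ell}=s^\ell Ps^{-\ell}.$$
The first product in (3.1) is therefore
$$\Big[\prod_{j=0}^{\ell-1}A(\nu_j)^{-1}A(\nu_js)\Big]Ps^{-\ell}.$$
At the character $(\theta,\mu)$, the bracket has the value
$$s(\theta-)^\ell\prod_{j=0}^{\ell-1}\frac{1-\mu+\mu\omega^{2j+1}}{1-\mu+\mu\omega^{2j}}=s^\ell(\theta),$$
because both $2j$ and $2j+1$ run through all residues modulo $\ell$. So the bracket is $A(s^\ell)$ modulo compact operators, which proves the first identity.

Complex conjugation turns $P$ into $Q$ up to rank one, and multiplies each $\rho_j$ by a monomial. This gives the second identity.

*Step 2. We have*
$$P_n^{\rho_0}\cdots P_n^{\rho_\ell}\sim P_n.\tag{3.2}$$

Let $0\le\eta\le1$ be a function with $\eta=0$ where $d\le1/n$, $\eta=1$ where $d\ge2/n$, and $|\eta'|\le n$. Let $\Pi$ be the projection onto the frequencies $|k|\ge n/2$.

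For a power weight $\rho$, the kernel of $[\eta,P^\rho]$ is bounded by
$$C\big(1_{d(x)<2/n}+1_{d(y)<2/n}\big)\frac{|\rho(x)/\rho(y)|}{1/n+|x-y|}.$$
Its $L^2$ norm is bounded in $n$, since $|\alpha_\xi|<\frac12$. So $\eta$ commutes up to $\sim$ with $P$, $P^\rho$, $z^n$ and $\Pi$.

The operator $K=P^\rho-P$ has kernel $k(x,y)=(\rho(x)/\rho(y)-1)/(1-e^{i(x-y)})$. For $\nu=0,1$, the quantity $|\partial_y^\nu k|$ is at most $Cd(y)^{-1-\nu}$ when $|x-y|\le d(y)/2$. Otherwise it is at most $Cd(y)^{-\nu}(1+|\rho(x)/\rho(y)|)/|x-y|$. Integration gives
$$\int|\partial_y^\nu k(x,y)|^2dx\le Cd(y)^{-1-2\nu}.$$
Hence $\partial_y(k(x,y)\eta(y))$ has $L^2$ norm $O(n)$, and $K\eta\Pi$ has bounded Hilbert–Schmidt norm. The same applies to $K^*=P^{1/\bar\rho}-P$. Therefore
$$\eta K\Pi\sim0\sim\eta\Pi K.$$

For a second power weight $\rho'$, write $z^nQ^{\rho'}z^{-n}=P'-K'$, where $P'=z^nQz^{-n}$ and $K'=z^n(P^{\rho'}-P)z^{-n}$. Then $[P,P']=0$, and the last display has three consequences:

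- $I-P'\le\Pi$ gives $\eta[K,P']\sim0$;
- $z^{-n}Qz^n\le\Pi$ gives $\eta[P,K']\sim0$;
- $(I-\Pi)z^{\pm n}(I-\Pi)=0$ gives $\eta KK'\sim0\sim\eta K'K$.

Thus $\eta[P^\rho,z^nQ^{\rho'}z^{-n}]\sim0$. Since $P_n^\rho=P^\rho z^nQ^\rho z^{-n}$, we can reorder the factors and use (3.1):
$$\eta\prod_jP_n^{\rho_j}\sim\eta\Big(\prod_jP^{\rho_j}\Big)z^n\Big(\prod_jQ^{\rho_j}\Big)z^{-n}\sim\eta P_n .$$
The first factor in (3.2) is $P_n$, and $(1-\eta)P_n$ has bounded Hilbert–Schmidt norm. This proves (3.2).

*Step 3.* We have $F=(q_j/q_{j-1})\,e^\psi\rho_j/\rho_{j-1}$, and $q_j/q_{j-1}$ is a trigonometric polynomial. By (2.1), $A_n(F)^\ell\equiv Y_nC_n(p)$ with
$$Y_n=\prod_{j=1}^\ell A_n(e^\psi\rho_j/\rho_{j-1}).$$
Put $\lambda_j=\rho_je^{\alpha+j\psi}$. Then
$$D_n(\alpha)Y_nD_n(-\alpha-\ell\psi)=V_n(-\alpha)^*P_n^{\lambda_1}\cdots P_n^{\lambda_{\ell-1}}V_n(\alpha+\ell\psi).$$
This is $\sim I$ by Lemmas 2.5 and 2.6 and (3.2). ∎

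Let $\mathcal P$ be the space of trigonometric polynomials, with $\mathcal P_+=P\mathcal P$ and $\mathcal P_-=Q\mathcal P$.

**Lemma 3.2.** *Suppose $h\ge0$ on $J$. Alternatively, let $h(x)=x$ and let $f\ge0$ be any nonzero integrable function. Put $w=h\circ f$ and*
$$\beta(u)=\langle h(PfP+QfQ)u,u\rangle,\qquad u\in\mathcal P .$$
*Suppose $M_n^{-1}h(A_n)$ has spectra clustered around $1$ for some positive definite circulants $M_n$. Then, for each $\epsilon>0$,*
$$\big|\beta(u)-\|u\|_w^2\big|\le\epsilon\|u\|_w^2\tag{3.3}$$
*on a subspace of $\mathcal P$ of finite codimension. Moreover, $w=|q|^2e^\varphi$ as in Theorem 2.4(2).*

**Proof.** For $u\in\mathcal P$ and large $n$, the vectors
$$u_n'=Pu+z^nQu,\qquad u_n''=z^{\lfloor n/2\rfloor}u$$
belong to $\mathbb C^n$. They have equal moduli at the nodes, so $\langle M_nu_n',u_n'\rangle=\langle M_nu_n'',u_n''\rangle$. On the other hand,
$$\langle h(A_n)u_n',u_n'\rangle\to\beta(u),\qquad\langle h(A_n)u_n'',u_n''\rangle\to\|u\|_w^2 .$$
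If $h$ is a polynomial and $f\in\mathcal P$, these are equalities for large $n$. The general case follows by uniform approximation. The integrable case follows from the Riemann–Lebesgue lemma.

By hypothesis, $(1-\delta)M_n\le h(A_n)\le(1+\delta)M_n$ on a subspace of codimension at most $N(\delta)$. Pass to the limit within a fixed finite-dimensional subspace of $\mathcal P$. For $\delta$ small in terms of $\epsilon$, we obtain (3.3) on a subspace of it of codimension at most $2N(\delta)$.

The two forms $\epsilon\|u\|_w^2\pm(\beta(u)-\|u\|_w^2)$ thus have finite negative index on $\mathcal P$. Each is nonnegative on the orthogonal complement, for that form, of a maximal negative subspace. This proves (3.3).

Let $E_\pm$ be the orthogonal projections onto the closures of $\mathcal P_\pm$ in $L^2(w)$. Since $\mathcal P_+$ and $\mathcal P_-$ are $\beta$-orthogonal, polarising (3.3) shows that $E_-E_+$ is compact. If $\log w\notin L^1$, Szegő's theorem would give $E_\pm=I$, which is impossible.

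Hence $\log w\in L^1$, and the projections $E_k$ onto the closures of $z^k\mathcal P_+$ tend strongly to zero. Therefore $\|E_-E_k\|=\|E_-E_+E_k\|\to0$, and Theorem 2.4(2) applies. ∎

We can now prove the criterion.

**Theorem 3.3.** *Let $f$ be continuous, real and nonconstant, and let $h\not\equiv0$ be real analytic on an open interval containing its range $J$. For a zero $t\in J$ of $h$, let $\ell(t)$ be the largest odd divisor of its multiplicity. The following are equivalent.*

*(a) For some nonsingular circulants $M_n$, the singular values of $M_n^{-1}h(A_n)$ are clustered around $1$.*

*(b) $|h(B_n)|^{-1}h(A_n)\sim\operatorname{sign}h(B_n)$. That is, the preconditioned matrix is a Hermitian unitary circulant plus matrices of bounded rank and small norm.*

*(c) $(f-t)^{\ell(t)}\in\mathcal H$ for every zero $t\in J$ of $h$.*

*If $h\ge0$ on $J$, they are also equivalent to each of the following.*

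*(d) For some positive definite circulants $M_n$, the spectra of $M_n^{-1}h(A_n)$ are clustered around $1$.*

*(e) The spectra of $|h(B_n)|^{-1}h(A_n)$ are clustered around $1$.*

**Proof.** Clearly (b) implies (a), and (e) implies (d). Also (a) implies (d) for $h^2$, with preconditioner $M_nM_n^*$, and squaring $h$ does not change $\ell(t)$. It remains to prove (d)⇒(c), (c)⇒(b) and (c)⇒(e).

**(d)⇒(c).**

*Step 1: the modulus of $f-t$.* By Lemma 3.2, $w=|q|^2e^\varphi$. Every zero of $q$ is a zero of $w$, since $e^\varphi$ is integrable.

Fix a zero $t$ of $h$, of multiplicity $m$. Let $q_t$ be the product of the factors $1-ze^{-i\xi}$ of $q$ with $f(\xi)=t$, counted with multiplicity. The function
$$\psi=\log|f-t|-\tfrac2m\log|q_t|$$
is continuous off $\{f=t\}$. Near this set it differs from $\varphi/m$ by a continuous function. Membership of VMO is a local property, so $\psi\in\mathrm{VMO}$.

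If $m$ is odd, then $t$ is an endpoint of $J$, because $h\ge0$. Hence $(f-t)^m=\pm|q_t|^2e^{m\psi}\in\mathcal H$.

Now let $m=2k$. Translate so that $t=0$, and write $q$ for $q_t$. Then
$$f=\sigma|q|^{1/k}e^\psi,\quad\sigma=\pm1,\qquad h(x)=x^{2k}g(x),\quad g\ge0\text{ on }J,\quad g(0)>0.$$
Put $\gamma=(g\circ f)^{1/2}$ and $G=g(A(f))^{1/2}$, so that $G-A(\gamma)$ is compact. By (3.3), for each $\epsilon>0$,
$$\big|\,\|GA(f)^ku\|^2-\|\gamma f^ku\|^2\big|\le\epsilon\|\gamma f^ku\|^2\tag{3.4}$$
on a subspace of $\mathcal P_+$ of finite codimension.

*Step 2: $\sigma$ is constant between the zeros of $q$.* Put $b=\sigma|q|^{1/k}$ and $v=e^{k(\psi+i\tilde\psi)}u$. These $v$ are dense in $H^2$. We have
$$A(f)^ku=Pb\,P^{e^\psi}b\,P^{e^{2\psi}}\cdots b\,e^{k\psi}u .$$
By Lemma 2.5 and Theorem 2.4(3),
$$GA(f)^ku=\big(\gamma e^{-ik\tilde\psi}A(b)^k+\text{compact}\big)v.$$
So (3.4) implies that $A(b)^kA(\gamma^2)A(b)^k-A(\gamma^2b^{2k})$ is compact.

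Put $c=\gamma^{1/k}b$. Since $\gamma$ and $c^2$ are continuous, $A(c)^{2k}=A(c^2)^k$ in the Calkin algebra. Positive $k$-th roots are unique there, so
$$A(c^2)-A(c)^2=(QcP)^*(QcP)$$
is compact. As $c$ is real, $c\in QC$.

Consequently $\sigma=c/|c|$ is locally in VMO wherever $\gamma q\ne0$. A VMO function with values $\pm1$ on an arc is constant almost everywhere: its moving averages are continuous and uniformly close to $\{\pm1\}$. Where $\gamma=0$ we have $f\ne0$, so $\sigma$ is locally constant there too.

*Step 3: the jumps.* Let $a=q^{1/k}e^{\psi+i\tilde\psi}$, the bounded outer function with modulus $|f|$. Put $s=f/a$, so that $\bar a=s^2a$. By Step 2, $s=s_0e^{-i\tilde\psi}$ with $s_0$ unimodular and piecewise continuous.

Its jump ratio $\omega=s_0(\theta+)/s_0(\theta-)$ equals $1$ off the zeros of $q$. At a zero of order $e$,
$$\omega=\pm e^{i\pi e/k},$$
with the minus sign exactly when $\sigma$ changes sign. In particular $\omega^{2k}=1$.

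We claim that every $\omega$ has odd order. Granting this, $\omega^\ell=1$ for $\ell=\ell(t)$. So $e\ell/k$ is an integer, and it is odd exactly at the sign changes. Then $\sigma|q|^{\ell/k}$ is a real trigonometric polynomial, and $f^\ell\in\mathcal H$.

To prove the claim, let $\mathfrak B$ be the $C^*$-subalgebra of the Calkin algebra generated by the Toeplitz operators with piecewise continuous or $QC$ symbols. It is commutative by Theorem 2.4(3) and (4). Every character $\chi$ of $\mathfrak B$ lies over some $(\theta,\mu)$, and every pair occurs. Moreover,
$$|\chi(A(s^j))|=|1-\mu+\mu\omega^j|.$$
This vanishes only if $\mu=\frac12$ and $\omega^j=-1$. For a given $\omega$, that cannot happen for both an even and an odd $j$.

For $u\in\mathcal P_+$, put $v_j=a^jA(f)^{k-j}u$ for $0\le j\le k$. Since $P\bar aQ=0$,
$$A(s^{2j})v_j=A(s^{2j+1})v_{j+1}\qquad(0\le j<k).\tag{3.5}$$
Consider the operator sending an arbitrary $(v_0,\dots,v_k)\in(H^2)^{k+1}$ to the $k$ residuals of (3.5), together with $Gv_0$ and $v_k$. Its scalar matrix is injective at every character:

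- If no even power of $\omega$ is $-1$, solve (3.5) backwards from $v_k=0$.
- Otherwise $f(\theta)=0$, so $\gamma(\theta)>0$, and no odd power of $\omega$ is $-1$. Solve forwards from $v_0=0$.

The operator is therefore bounded below on a subspace of finite codimension. Combining this with (3.4), we get $\|v_j\|\le C\|v_k\|$ for $u$ in a subspace of $\mathcal P_+$ of finite codimension.

The space $a^k\mathcal P_+$ is dense in $H^2$. So there are bounded operators $Z_j$ with $v_j=Z_jv_k$ for these $u$, and $Z_k=I$. In the Calkin algebra, (3.5) and (3.4) give
$$EZ_0=O,\qquad Z_0^*A(\gamma^2)Z_0=A(\gamma^2),$$
where
$$E=\prod_{j=0}^{k-1}A(s^{2j}),\qquad O=\prod_{j=0}^{k-1}A(s^{2j+1}).$$
Hence $OO^*\le CEE^*$, and $|\chi(O)|^2\le C|\chi(E)|^2$.

If the order of some $\omega$ were divisible by $4$, then at $\mu=\frac12$ we would have $\chi(E)=0\ne\chi(O)$. This is impossible. So $E$ is invertible and $Z_0=E^{-1}O\in\mathfrak B$.

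The second identity now gives $|\chi(O)|=|\chi(E)|\ne0$ over the zeros of $q$. An order congruent to $2$ modulo $4$ would make $\chi(O)=0$ at $\mu=\frac12$. This proves the claim.

**(c)⇒(b).** Write $h=h_1g$, where $h_1(x)=\prod_t(x-t)^{m_t}$ collects the zeros in $J$, and $g$ has none. Apply Lemmas 3.1 and 2.7 to each $f-t$ and multiply, using (2.1). We obtain $h_1\circ f=pe^\varphi$ and a product $Y_n$ of Toeplitz matrices such that
$$h_1(A_n)\equiv Y_nC_n(p),\qquad D_n(\alpha)Y_nD_n(-\alpha-\varphi)\sim I\tag{3.6}$$
for all real $\alpha\in\mathrm{VMO}$. Also $h_1(B_n)$ is close to $C_n(p)D_n(\varphi)$.

Taking $\alpha=0$ gives
$$h_1(A_n)h_1(B_n)^{-1}\sim I.\tag{3.7}$$
Since $A_n\sim B_n$, polynomial approximation gives $g(A_n)\sim g(B_n)$. Thus $h(A_n)h(B_n)^{-1}\sim I$, and (b) follows by taking adjoints.

**(c)⇒(e).** We first make a reduction that does not use the sign of $h$. Suppose $W_n$ are circulants with $|W_n|^2$ close to $|h_1(B_n)|$, and
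$$W_n^{-*}h_1(A_n)W_n^{-1}\sim\operatorname{sign}h_1(B_n),\qquad W_nA_nW_n^{-1}\sim B_n.\tag{3.8}$$
We claim that then
$$|h(B_n)|^{-1/2}h(A_n)|h(B_n)|^{-1/2}\sim\operatorname{sign}h(B_n).\tag{3.9}$$

We may replace $W_n$ by $|h_1(B_n)|^{1/2}$. By Hermite interpolation, $g=g_0+h_1g_1$ with $g_0$ a polynomial and $g_1$ analytic. Then $W_n^{-1}h(A_n)W_n^{-1}$ equals
$$\big(W_n^{-1}h_1(A_n)W_n^{-1}\big)\,g_0(W_nA_nW_n^{-1})+\big(W_n^{-1}h_1(A_n)\big)\,g_1(A_n)\,\big(h_1(A_n)W_n^{-1}\big).$$
By (3.8) and (3.7), this is
$$\sim\operatorname{sign}h_1(B_n)\,g_0(B_n)+|h_1(B_n)|\,g_1(B_n)=\operatorname{sign}h_1(B_n)\,g(B_n),$$
which proves (3.9).

If $h\ge0$ on $J$, then $p=\pm|q|^2$ for a polynomial $q$. Take $W_n=C_n(q)D_n(\varphi/2)$. The first relation in (3.8) follows from (2.1) and (3.6) with $\alpha=-\varphi/2$.

For the second, write $f+c=e^\psi$ with $c$ a large constant. By Lemma 2.6,
$$D_n(\alpha)(A_n+cI)D_n(-\alpha)=V_n(-\alpha)^*V_n(\alpha+\psi)D_n(\psi)\sim B_n+cI .$$
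Take $\alpha=\varphi/2$ and use (2.1). Finally $\operatorname{sign}h(B_n)\equiv I$ by closeness, so (3.9) gives (e). ∎

For ordinary Toeplitz systems, continuity is not needed.

**Theorem 3.4.** *Let $f\ge0$ be a nonzero integrable function. There are positive definite circulants $M_n$ for which $M_n^{-1}A_n$ has spectra clustered around $1$ if and only if $f\in\mathcal H$. In that case one can take $M_n=|B_n|$.*

**Proof.** Necessity is Lemma 3.2. If $f=|q|^2e^\varphi$, then $A_n\equiv C_n(q)^*A_n(e^\varphi)C_n(q)$, and
$$D_n(-\varphi/2)A_n(e^\varphi)D_n(-\varphi/2)=V_n(\varphi/2)^*V_n(\varphi/2)\sim I.$$
Lemma 2.7 completes the proof. ∎

## 4. Extension to indefinite systems

When $h\circ f$ changes sign, the decomposition (b) alone does not give clustered eigenvalues. Passing to the Hermitian form (3.9) requires conjugation by a weight of size $|\theta-\xi|^{1/2}$, which is just outside the range of Lemma 2.5. Some additional regularity is needed.

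**Theorem 4.1.** *Let $f$ and $h$ be as in Theorem 3.3. Suppose that, for each zero $t\in J$ of $h$, we have $f-t=p_tg_t$, with $p_t$ a real trigonometric polynomial and $g_t$ continuous and positive. Suppose also that, at each point $\xi$ where $h\circ f$ changes sign,*
$$g_t(\theta)-g_t(\xi)=o\Big(\frac1{\log^2|\theta-\xi|}\Big)\quad(\theta\to\xi),\qquad t=f(\xi).\tag{4.1}$$
*Then $|h(B_n)|^{-1}h(A_n)$ has spectra clustered around $\pm1$. The same holds with $h(B_n)$ replaced by any Hermitian circulants close to it.*

**Proof.** Condition (c) holds, so it suffices to verify (3.8). Let $Z$ be the set of sign changes. If it is empty, apply Theorem 3.3 to $\pm h$. Otherwise write
$$p=\prod_tp_t^{m_t}=b|q|^2,\qquad b=\pm\prod_{\xi\in Z}2\sin\frac{\theta-\xi}2 .$$
Put $\Lambda=\log(e\pi/d)$ and $U_n=|C_n(b)|^{1/2}$.

*Step 1. The operator $P$ maps $L^2(|b|^{-1})$ boundedly into $L^2(|b|^{-1}\Lambda^{-2})$.*

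Let $E_k=\{2^{-k-1}\pi<d\le2^{-k}\pi\}$ for $k\ge0$. For a function $s$, put
$$x_k=2^{k/2}\|s\|_{L^2(E_k)},\qquad y_k=2^{k/2}\|Ps\|_{L^2(E_k)}.$$
Use $L^2$ boundedness for the contribution of $E_j$ with $|j-k|\le1$. For the other $j$, the kernel of $P$ is $O(2^{\min(j,k)})$. This gives
$$y_k\le C\sum_{j\le k}x_j+C\sum_{j>k}2^{k-j}x_j .$$
Hardy's inequality yields $\sum y_k^2/(k+1)^2\le C\sum x_k^2$, as required.

*Step 2. On a subspace of $\mathbb C^n$ of bounded codimension,*
$$\int|b|\Lambda^{-2}|u|^2\le C\|U_nu\|^2.\tag{4.2}$$

Put $v=u\prod_{\xi\in Z}(z-e^{i\xi})$, so that $|v|=|bu|$. Require that $\deg v<n$ and that $u$ vanish at the nodes within $2\pi/n$ of $Z$. Now apply Lemma 2.6(i) to $v$, with the weights of Step 1.

*Step 3.* Let $\mathcal D$ be the set of continuous real $g$ with $g(\theta)-g(\xi)=o(\Lambda^{-2})$ at every $\xi\in Z$. It contains $f$, since $f(\theta)-f(\xi)=O(|\theta-\xi|)$. By this and (4.1), it contains every $g_t$.

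Given $g\in\mathcal D$ and $\epsilon>0$, we can write $g=g_0+e$, with $g_0$ a real trigonometric polynomial and $|e|\le\epsilon\Lambda^{-2}$. To see this, first approximate $g$ by a smooth function equal to $g(\xi)$ near each $\xi$. Then approximate that function in $C^1$ by trigonometric polynomials with the same values on $Z$.

By (2.1),
$$U_nA_n(g)U_n^{-1}\equiv C_n(g_0)+\operatorname{sign}C_n(b)\;U_n^{-1}A_n(be)U_n^{-1}.$$
By (4.2), the last term differs by bounded rank from a matrix of norm at most $C\epsilon$. Hence
$$U_nA_n(g)U_n^{-1}\sim C_n(g)\qquad(g\in\mathcal D).\tag{4.3}$$

Put $\Gamma=\prod_tg_t^{m_t}$ and $W_n=C_n(q)U_nC_n(\Gamma)^{1/2}$. By Lemma 2.7, $h_1(B_n)$ is close to $C_n(p\Gamma)$. Also
$$h_1(A_n)\equiv C_n(q)^*C_n(b)\prod_tA_n(g_t)^{m_t}\,C_n(q).$$
Both relations in (3.8) now follow from (4.3) and (2.1). The conclusion (3.9) persists under passage to close circulants. ∎

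**Corollary 4.2.** *Let $f$ and $h$ be as in Theorem 3.3. Suppose that, near each zero of $h\circ f$, the function $f$ is $C^{1,\gamma}$ for some $\gamma>0$ and $f'\neq0$. Then $|h(c(A_n))|^{-1}h(A_n)$ has spectra clustered around $\pm1$, where $c(A_n)$ is the optimal circulant. If $f>0$, the same holds for the superoptimal circulant $T_n$.*

**Proof.** The hypotheses of Theorem 4.1 hold, with simple zeros of $p_t$ and with $g_t$ Hölder continuous near them.

The eigenvalues $c_j$ of $c(A_n)$ are the Fejér means of $f$ at $\theta_j$. Thus $c_j-f(\theta_j)$ is uniformly $o(1)$, and it is $O(1/n)$ near the zeros of $h\circ f$.

By [20], $T_n=c(A_n^2)c(A_n)^{-1}$. Its eigenvalues are $c_j+\|(A_n-c_j)e_j\|^2/c_j$, where $e_j$ are the unit Fourier vectors. The squared norm is at most the Fejér mean of $|f-f(\theta_j)|^2$ at $\theta_j$. So these eigenvalues obey the same estimates.

Near a zero $\xi$ we have $|f(\theta)-f(\xi)|\ge c|\theta-\xi|$. Both preconditioners are therefore close to $C_n(h\circ f)$, and hence to $h(B_n)$. ∎

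We next show that (4.1) is sharp, even if the circulant may be chosen freely.

**Theorem 4.3.** *Let $0\le\zeta\le1$ be smooth and even, equal to $1$ near $0$, and supported in $(-\frac14,\frac14)$. Put*
$$f(\theta)=\sin\theta\Big(1+\frac{\zeta(\theta)\operatorname{sign}\theta}{\log^2|\theta|}\Big),\qquad|\theta|\le\pi .$$
*Then $f\in\mathcal H$, so Theorem 3.3(b) holds with $h(x)=x$. However, there are no positive definite circulants $M_n$ for which $M_n^{-1}A_n$ has spectra clustered around $\pm1$.*

**Proof.** The bracket is continuous and positive, so $f\in\mathcal H$. Write $f=\sin\theta+E$, with $E\ge0$. Near $0$,
$$E''=O(|\theta|^{-1}|\log|\theta||^{-3}),\qquad E'''=O(\theta^{-2}|\log|\theta||^{-3}).$$
Split the Fourier integral of $E''$ at $|\theta|=1/|k|$ and integrate the outer part by parts. This gives $a_k=O(k^{-2}\log^{-2}|k|)$.

Put $C_n=C_n(f)$. The absolute values of the entries of $A_n-C_n$ sum to at most $\sum|ka_k|<\infty$. Its entries in the Fourier basis are therefore $O(1/n)$. In that basis,
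$$X_0:=|C_n|^{-1/2}A_n|C_n|^{-1/2}=\operatorname{sign}C_n+K,\qquad|K_{jl}|\le\frac C{n\sqrt{d_jd_l}}\quad\text{if }d_l>1/n,$$
where $d_j=\max(1/n,\operatorname{dist}(\theta_j,\{0,\pi\}))$.

Suppose $M_n$ gives a cluster. Write $(|C_n|M_n^{-1})^{1/2}=\Delta=\operatorname{diag}(\delta_j)$. The singular values of $X=\Delta X_0\Delta$ are then clustered around $1$. Fix $0<\epsilon<1$.

*Step 1. Only boundedly many $\delta_j$ exceed $1+\epsilon/2$.* Otherwise, for any $L$, we can choose $L$ such indices along a subsequence, with $nd_j\to\infty$. The compression of $K$ to them tends to zero. So $X$ has at least $L$ singular values above $1+\epsilon/2$, a contradiction.

*Step 2. There is $L(\epsilon)$ such that, for every fixed $d_*>0$ and large $n$, at most $L(\epsilon)$ indices satisfy $d_j\ge d_*$ and $\delta_j<1-\epsilon$.* Take $L$ such indices. The corresponding columns of $K$ have squared norms $O(n^{-1}\log n)$. Consider vectors $u$ supported on these indices for which $X_0\Delta u$ vanishes at the exceptional indices of Step 1. They satisfy
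$$\|Xu\|\le(1+\epsilon/2)(1-\epsilon)(1+o(1))\|u\|<(1-\epsilon/2)\|u\|\qquad(u\neq0).$$
The cluster of $X$ therefore bounds $L$, independently of $d_*$.

*Step 3: test vectors.* Fix $0\ne\Psi_0\in C_c^\infty(1,2)$. Let $\Psi$ range over the span of $\Psi_0(2^{-i}\,\cdot)$, $0\le i<N$. The supports are disjoint, so
$$\int|\Psi|^2s^{-2}ds=c_0\int|\Psi'|^2ds$$
with $c_0>0$ independent of $N$. For large $R$, put $\Phi(\theta)=\Psi(R^{-1}\log(1/\theta))$ for $\theta>0$ and $\Phi=0$ for $\theta\le0$. Let $U=\Phi'$.

Let $u_n\in\mathbb C^n$ interpolate $U$ at the nodes. Since $U$ is smooth, $u_n-PU-z^nQU\to0$ uniformly. Hence
$$2\pi\langle|C_n|u_n,u_n\rangle\to\int f|U|^2d\theta,\qquad2\pi\langle A_nu_n,u_n\rangle\to\int f\big(|PU|^2+|QU|^2\big)d\theta .$$
Because $\hat U(0)=0$, the integral of $\sin\theta\,PU\,\overline{QU}$ vanishes. The second limit is therefore at least
$$\int\sin\theta\,|U|^2d\theta+\int_{\theta<0}E|PU|^2d\theta .$$

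As $R\to\infty$, both $\int f|U|^2$ and $\int\sin\theta\,|U|^2$ equal $(1+o(1))R^{-1}\int|\Psi'|^2$. For $x>0$, integration by parts gives
$$|PU(-x)|=\frac1{2\pi}\Big|\int\frac{\Phi(y)\,dy}{4\sin^2((x+y)/2)}\Big| .$$
With $x=e^{-Rs}$, it follows that $x|PU(-x)|\to|\Psi(s)|/2\pi$. The convergence is uniform for $1\le s\le2^N$ and bounded sets of $\Psi$. Since $E(-x)=(1+o(1))x/(Rs)^2$,
$$\int_{\theta<0}E|PU|^2d\theta\ge\frac{1+o(1)}{4\pi^2R}\int\frac{|\Psi|^2}{s^2}ds .$$

Put $c=c_0/8\pi^2$, and choose $R$ large and then $n$ large. We obtain an $N$-dimensional space on which $A_n\ge(1+c)|C_n|$. Its vectors are supported at nodes with $d_j\ge d_*(R,N)>0$.

Choose $\epsilon$ with $(1+c)(1-\epsilon)^2>1+c/2$. By Step 2, $M_n^{-1}A_n$ has at least $N-L(\epsilon)$ eigenvalues above $1+c/2$. Since $N$ is arbitrary, this is a contradiction. ∎

## 5. Examples

The examples are consequences of the theorems and involve no numerical experiments.

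**Example 5.1.** Let $f=|1-z|^\alpha$ with $\alpha>0$, and let $h(x)=x^m$. For $\varphi\in\mathrm{VMO}$, both $e^{\varphi}$ and $e^{-\varphi}$ lie in every $L^r$ with $r<\infty$. Hence $|1-z|^\beta\in\mathcal H$ exactly when $\beta$ is an even integer.

Thus $A_n^m$ has a positive definite circulant preconditioner with spectra clustered around $1$ if and only if $\alpha\ell$ is an even integer, where $\ell$ is the odd part of $m$. This gives the examples in the introduction. With $m=1$, it shows that no circulant gives such a cluster for the fractional Laplacian matrices with $0<\alpha<2$.

**Example 5.2.** The indefinite experiment in [11] uses $h=\cos$ and
$$f(\theta)=2\sum_{k\ge0}\frac{\sin k\theta+\cos k\theta}{(1+k)^{1.1}} .$$
This function is real analytic except at $0$. Its value $f(0)\approx21.17$ is not a zero of the cosine. So $\cos f$ has finitely many zeros, and $f$ is analytic near each of them. By Theorem 4.1, $|\cos B_n|^{-1}\cos A_n$ has spectra clustered around $\pm1$.

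## 6. Conclusions

For continuous real $f$ and analytic $h$, the existence of a circulant that clusters the singular values of $h(A_n)$ is decided by the functions $f-t$ and the odd parts of the multiplicities of the zeros $t$ of $h$. The same criterion decides eigenvalue clustering when $h\circ f\ge0$. The single choice $h(B_n)$ succeeds in every admissible case.

For eigenvalues of indefinite systems, we have proved a sufficient condition with a sharp continuity threshold, rather than a full characterisation. All our results count outliers. They do not bound the distance of the outliers from zero, which also enters iteration estimates for CG and MINRES.
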